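\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}\newcommand{\K}{\mathcal{K}}
\newcommand{\dom}{\operatorname{dom}}\newcommand{\ad}{\operatorname{ad}}
\title{Total Effects of Threshold Alerts Without Overlap\\ When the Untreated State Is a Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An alert system treats every patient whose recorded risk score crosses a threshold. Regression discontinuity (RD) designs measure effects at that threshold. The total effect of the system also involves patients far above it, who have no untreated counterparts. We show that the total effect can still be estimated at essentially the parametric rate under one structural assumption. The recorded state of an untreated patient must be a time-homogeneous, nondegenerate diffusion on a bounded reflecting domain or a torus. Its drift, covariance, and event hazard are unknown smooth functions, and they need not be analytic. The untreated outcome is the event by a fixed time, or a known function of the final state. Treatment feedback, timing effects, and effect heterogeneity are unrestricted. In any dimension, two assessments of patients who start in one small ball below the threshold determine the untreated transition law from every state. This extrapolation is H\"older stable with every exponent below one. Given bounds on the derivatives of the coefficients, the untreated risk at all states and the total effect can therefore be estimated at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$. On the torus, with a smooth initial density and a generic no-aliasing condition, we obtain an asymptotically normal estimator and a confidence interval of length $O_P(n^{-1/2})$. All rates hold at a fixed data-generating process. Identification can fail if the state is allowed to jump.
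\end{abstract}

\section{Introduction}
A hospital that runs an early warning system wants to know how many adverse events the system prevents. The alert rule makes this hard to learn. A patient whose score reaches the threshold is always treated, and later scores may then reflect the treatment.

One response is an RD design on the highest score of the stay \citep{gallo2024}. \citet{hait2026} showed that this comparison can have the wrong sign when an alert changes later scores. His model has a first score $X$ and a second score $Z$ that would be recorded without intervention. The score $Z$ is missing whenever $X\ge0$. He bounds the resulting bias. He also recovers the effect from a fuzzy RD on $X$, provided that the effect is constant and does not depend on timing.

Without a constant effect, even a valid RD says little about the system as a whole. The total effect depends on what would have happened to every alerted patient. In the two-assessment model, this is the entire missing half of the joint law.

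The same model contains information that RD does not use. A patient who starts below the threshold can arrive far above it at the second assessment, and this second score is recorded before any treatment. We never see untreated patients leave a high recorded score, but we do see them arrive there. This paper shows that, for a diffusion, the arrivals determine the departures, with almost no loss in the rate of estimation.

\section{Literature Review}
Three bodies of work bear on the problem.

The first concerns RD beyond a single static comparison. \citet{hsushen2024} allow repeated treatment opportunities. \citet{ghosh2025} identify the effect of a marginal change in the threshold under general dynamics, and estimate it at rate $n^{-2/5}$. These targets are local to the cutoff. Effects away from the cutoff have been obtained by assuming that covariates make the running variable ignorable \citep{angrist2015}, or by using a known measurement error law \citep{eckles2025}. We assume neither.

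The second concerns failures of overlap. Even weak overlap can rule out root-$n$ estimation of an average effect \citep{khan2010}. Under a deterministic rule the usual conclusion is partial identification. The closest work is \citet{tamano2026}, who studies rescue treatment triggered by a first threshold crossing. There the first-crossing histories are identified, but without further restrictions the untreated continuation is limited only by the outcome range. We give a nonparametric dynamic model in which that continuation is identified.

The third concerns diffusions observed at a fixed spacing. \citet{hansen1995} derived moment conditions from the fact that the generator commutes with the transition operator. \citet{ait1996} used the equality of the forward and backward equations as a specification test. Our argument starts from the same identity. Different generators can share a transition law, which is known as aliasing \citep{phillips1973}. \citet{gobet2004} obtained rates in one dimension. \citet{nickl2024} treated a scalar diffusivity in higher dimensions that is known near the boundary, with logarithmic stability in general and H\"older stability under an eigenfunction condition. These papers use transitions from all states. \citet{albeverio2004} recover a drift inside a region from transition densities outside it, using short time gaps. We have one fixed gap and starting states in one small ball. All coefficients are unknown, and the process need not be reversible.

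\section{Objectives}
We have four aims. First, we show that transitions out of a ball determine the untreated transition law everywhere, and hence the total effect (Proposition~\ref{prop:id} and Corollary~\ref{cor:effects}). Second, we show that this extrapolation is almost Lipschitz, and we give an estimator with rate $n^{-1/2+\epsilon}$ (Propositions~\ref{prop:stable} and~\ref{prop:rate}). These results cover every diffusion in the model of Section~\ref{sec:model}, including aliased ones. Third, on the torus and under a no-aliasing condition, we construct a root-$n$ confidence interval (Proposition~\ref{prop:clt}). Fourth, we show that identification can fail for a process with jumps (Proposition~\ref{prop:jump}). The second and third aims are the main contribution.

\section{A diffusion alert model}\label{sec:model}
The state of a patient is a score or a vector of $d$ measurements. In the \emph{reflecting case}, $\Omega$ is a bounded connected open subset of $\mathbb R^d$ with smooth boundary. In the \emph{periodic case}, $\Omega$ is the torus $\mathbb R^d/\mathbb Z^d$. Smooth always means $C^\infty$.

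Let $X^0_t$ be the state at time $t$ if no alert is ever sent. It moves in $\overline\Omega$ until an adverse event sends it to an absorbing state $\dagger$. We assume that $X^0$ is the Markov process with generator
\begin{equation}\label{eq:gen}
Lf=\nabla\cdot(a\nabla f)+b\cdot\nabla f-kf .
\end{equation}
The matrix $a$ is symmetric and positive definite, and $k\ge0$ is the event hazard. The functions $a,b,k$ are unknown and smooth on $\overline\Omega$. In the reflecting case the boundary condition is $\mathbf n\cdot a\nabla f=0$, where $\mathbf n$ is the outer normal. Write $P_t=e^{tL}$ and $P=P_1$. Let $p(x,z)$ be the kernel of $P$. The one-period event risk from $x$ is $1-\int p(x,z)\,dz$.

Assessments occur at times $0,1,\dots,J$, with $J\ge1$. Let $S$ be a known measurable score function, with $S(\dagger)=-\infty$. The alert time is
\[
\sigma=\min\{j<J: S(X^0_j)\ge0\},
\]
with $\sigma=\infty$ if there is no such $j$. The recorded state $X_j$ equals $X_j^0$ for $j\le\sigma$. The first state has a density $\pi$. We assume that there is an open ball $O\subset\Omega$ on which $S<0$ and $\pi$ is bounded away from zero.

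The untreated outcome is $Y(0)=y(X^0_J)$, where $y$ is known and smooth on $\overline\Omega$. The main example is the event by time $J$, for which $y=0$ on $\overline\Omega$ and $y(\dagger)=1$. The observed outcome $Y$ is bounded and equals $Y(0)$ if $\sigma=\infty$. Nothing else is assumed about states or outcomes after an alert. We observe $n$ independent patients from this model. The targets are the untreated risk and the total effect,
\[
v(x)=E\{Y(0)\mid X_0=x\},\qquad \tau=E\{Y-Y(0)\}.
\]
The function $v=y(\dagger)+P^J\{y-y(\dagger)\}$ depends on $L$ only through $p$.

With $d=1$, $S(x)=x$, and $J=2$, the variables $X_0$, $X_1^0$, and $X_1^0-X_1$ play the roles of $X$, $Z$, and the feedback $K$ in \citet{hait2026}. We restrict the untreated dynamics, and we drop his restrictions on the treatment effect.

For estimation we assume that $L$ belongs to a known set $\F$ of generators of the form~\eqref{eq:gen} whose coefficients form a compact set in $C^\infty$. An example is the set with $a\succeq c_0I$ and $\|(a,b,k)\|_{C^m}\le B_m$ for all $m$, where $c_0>0$. The bounds $B_m$ may grow arbitrarily fast. The coefficients above the threshold can then be changed without changing those below it.

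\section{Untreated risk above the threshold}
The data reveal $p(x,z)$ for $x\in O$ and all $z$. The Kolmogorov backward and forward equations give
\begin{equation}\label{eq:kolm}
L_x\,p(x,z)=L^*_z\,p(x,z).
\end{equation}
The left side involves the coefficients at the starting state. The right side involves them at the arrival state, which may lie above the threshold. For example, if $d=1$, $a=1$, and $b=0$, then
\[
k(z)-k(x)=\frac{\partial_z^2p(x,z)-\partial_x^2p(x,z)}{p(x,z)} .
\]
In general the coefficients on both sides of~\eqref{eq:kolm} are unknown. We must show that no second diffusion can fit the same arrivals and predict different departures.

\begin{proposition}[Arrivals determine departures]\label{prop:id}
Let $L$ and $\tilde L$ be two generators of the form~\eqref{eq:gen} on $\Omega$, with kernels $p$ and $\tilde p$. If $\tilde p=p$ on $O\times\Omega$, then $\tilde p=p$ on $\Omega\times\Omega$.
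\end{proposition}
The proof is in Appendix~\ref{app:id}. Its main step is Lemma~\ref{lem:comm}: a second-order operator that commutes with the transition operator on densities supported in $O$ commutes with it everywhere.

\begin{corollary}[Effects without overlap]\label{cor:effects}
In the model of Section~\ref{sec:model}, the function $v$ and the total effect $\tau$ are identified. So is $E\{Y-Y(0)\mid\sigma=j,X_j=x\}$, for almost every alert time $j$ and alert state $x$.
\end{corollary}
The average effect among alerted patients is $\tau/\Pr(\sigma<\infty)$. No state recorded after an alert is needed, so feedback cannot distort these quantities.

\subsection{Stability and estimation}
Extrapolation that rests on unique continuation is often only logarithmically stable. Here almost nothing is lost.

\begin{proposition}[Almost Lipschitz stability]\label{prop:stable}
Fix $L\in\F$ and $0<\theta<1$. There is a constant $C=C(L,\F,O,\theta)$ such that, for every $\tilde L\in\F$,
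\[
\sup_{x,z\in\overline\Omega}|\tilde p(x,z)-p(x,z)|\le C\,\|\tilde p-p\|_{L^2(O\times\Omega)}^{\theta}.
\]
\end{proposition}

Put $\tilde p(x,\dagger)=0$. Let $\hat L$ minimize the least-squares criterion
\begin{equation}\label{eq:ls}
\sum_{i:\,X_{i0}\in O}\Big\{\int\tilde p(X_{i0},z)^2\,dz-2\tilde p(X_{i0},X_{i1})\Big\}
\end{equation}
over $\tilde L\in\F$. Let $\hat p$ and $\hat v$ be its kernel and risk function, and set $\hat\tau=n^{-1}\sum_i\{Y_i-\hat v(X_{i0})\}$.

\begin{proposition}[Nearly parametric rate]\label{prop:rate}
Fix a data-generating process in the model of Section~\ref{sec:model}, with $L\in\F$. For every $\epsilon>0$,
\[
E\sup_{x\in\overline\Omega}|\hat v(x)-v(x)|+E|\hat\tau-\tau|=O(n^{-1/2+\epsilon}).
\]
\end{proposition}
The proofs are in Appendices~\ref{app:stable} and~\ref{app:rate}.

\begin{remark}
The exponent does not depend on the dimension, on the size of $O$, or on the distance from $O$ to the alerted patients. The constant does. No estimator can improve on $n^{-1/2}$ uniformly over post-alert outcome laws. Even if $L$ and $\pi$ were known, $\tau$ would contain the unrestricted mean of $Y$ among alerted patients.
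\end{remark}

\subsection{A root-$n$ confidence interval}\label{sec:clt}
In this subsection $\Omega$ is the torus. We say that $L$ has \emph{no aliasing} if two conditions hold.
\begin{itemize}
\item[(A1)] No other member of $\F$ has the same kernel on all of $\Omega\times\Omega$.
\item[(A2)] No nonzero differential operator $N$ of order at most two, with smooth complex coefficients, satisfies $LN-NL=\mu N$ with $\mu\ne0$ and $e^\mu=1$.
\end{itemize}
Neither condition involves $O$ or the alert rule. Both hold for every $L\in\F$ if all members of $\F$ are reversible. For $d\ge2$, both also hold, for any $\F$, $b$, and $k$, if the geodesic flow of the metric $a^{-1}$ has no quadratic first integral other than multiples of the energy. This is true of a generic metric \citep{kruglikov2016}. Appendix~\ref{app:alias} checks both sufficient conditions.

We correct the plug-in estimator with weights that minimize its worst-case bias, following the idea of \citet{hirshberg2021}. Take $n$ even and split the sample in half. Compute $\hat L$ from the first half, and let $\F_n=\{\tilde L\in\F:\|\tilde p-\hat p\|_\infty\le n^{-2/5}\}$. Let $\mathcal H$ be the space of functions $w(x,z)$ in the Sobolev space $H^{d+1}(\Omega\times\Omega)$ that vanish for $x\notin O$. Put $w(x,\dagger)=0$, and define the imbalance
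\[
r_{w,\tilde L}(x)=\tilde v(x)-\hat v(x)-\int w(x,z)\{\tilde p(x,z)-\hat p(x,z)\}\,dz .
\]
Let $\mathbb P_1$ denote the average over the first states in the first half. Choose $\hat w\in\mathcal H$ to minimize, up to an error of one,
\[
Q(w)=\|w\|_{\mathcal H}+n^{2/3}\sup_{\tilde L\in\F_n}|\mathbb P_1r_{w,\tilde L}| .
\]
For each patient in the second half, set
\[
\psi_i=Y_i-\hat v(X_{i0})-\hat w(X_{i0},X_{i1})+\int\hat w(X_{i0},z)\,\hat p(X_{i0},z)\,dz .
\]
Let $\hat\tau_*$ and $\hat s$ be the mean and standard deviation of these values.

\begin{proposition}[Root-$n$ inference]\label{prop:clt}
Fix a data-generating process in the periodic case. Suppose that $L\in\F$ has no aliasing, that $\pi$ is smooth, and that $E[\operatorname{Var}(Y\mid X_0)1\{X_0\notin O\}]>0$. Then $\hat s=O_P(1)$, and
\[
\frac{\hat\tau_*-\tau}{\hat s/\sqrt{n/2}}\longrightarrow N(0,1)\quad\text{in distribution}.
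\]
\end{proposition}
Thus $\hat\tau_*\pm1.96\,\hat s/\sqrt{n/2}$ has asymptotic coverage 95\%. The proof is in Appendix~\ref{app:clt}. It shows that, to first order, the mean untreated outcome is a weighted average of transitions out of $O$ with bounded weights. These take the place of inverse propensity weights, which do not exist here.

\section{A closed-form counterexample with jumps}
The Markov property in continuous time is not enough. Let $\gamma:\overline\Omega\to(0,1)$ be smooth. Suppose that an untreated patient stays at $x$ for an exponential time with mean one. With probability $\gamma(x)$ the state is then redrawn uniformly on $\Omega$. Otherwise the event occurs.

\begin{proposition}[Jumps]\label{prop:jump}
In this model, let the outcome be the event by time $J$. Suppose that the alert region contains an open set on which $\pi$ is not almost everywhere constant. Then $\tau$ is not identified.
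\end{proposition}
The proof is in Appendix~\ref{app:jump}. The generator of a diffusion is local, so the right side of~\eqref{eq:kolm} isolates the dynamics at the arrival state. In the jump model, arrivals reveal only an average of $\gamma$ over the alert region.

\section{Discussion}
Our results change which part of the record is informative. A maximum-score RD compares patients near the cutoff and is exposed to post-alert scores. The estimators here use the full distribution of the next state among patients who have not yet been alerted. Large overshoots of the threshold, which a local analysis discards, carry the information about high-risk patients.

The price is a structural assumption that is much stronger than RD continuity. The recorded state must be Markov, so measurement error and unrecorded prognostic variables are excluded. The untreated dynamics must be constant over the stay, and they must be the same whether or not the alert system is running. There is one absorbing event and no informative discharge. The model has testable content, because~\eqref{eq:kolm} restricts a function of $2d$ variables through a few functions of $d$ variables. We have not studied bias under misspecification.

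The statistical results also have limits. They assume infinitely smooth coefficients in a known compact class, and they are not shown to be uniform over that class. The constants are not explicit. We expect them to be very large when the alerted states are rarely reached from $O$ in one period. In the reflecting case we prove the rate $n^{-1/2+\epsilon}$, but not asymptotic normality. We do not address computation or finite-sample performance.

\section{Conclusion}
A deterministic alert leaves no untreated comparison group above its threshold. If the untreated state is a smooth diffusion as in Section~\ref{sec:model}, such a group is not needed. Two assessments identify the untreated risk at every state and the total effect of the system, under any treatment feedback. Within a known compact class of coefficients, both can be estimated at a nearly parametric rate. On the torus, under the conditions of Proposition~\ref{prop:clt}, the total effect has an ordinary root-$n$ confidence interval.

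\clearpage
\appendix
\section{Proofs}
\subsection{Notation and cited results}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_O$ for the norm of $L^2(O)$. For operators, $\|\cdot\|$ is the operator norm. The forward generator is $A=L^*$. It is given by $Au=\nabla\cdot(a\nabla u-bu)-ku$, with boundary condition $\mathbf n\cdot(a\nabla u-bu)=0$. Put $T_t=e^{tA}=P_t^*$ and $T=T_1$. Then $Tg(z)=\int g(x)p(x,z)\,dx$. Define
\[
\R=\{Tg:g\in C_c^\infty(O)\}.
\]
Let $\X$ be the space of operators $D=\sum_{|\alpha|\le2}c_\alpha\partial^\alpha$ with real coefficients in $C^\infty(\overline\Omega)$, and put $|D|_m=\max_\alpha\|c_\alpha\|_{C^m}$. Write $a(x,\xi)=\xi^\top a(x)\xi$, and likewise for other matrices. Statements about the boundary are void on the torus. We use four known results.

(F1) \emph{Regularity.} The domain $\dom(A^m)$ is the closed subspace of $H^{2m}(\Omega)$ on which $u,\dots,A^{m-1}u$ satisfy the boundary condition. The graph norm is equivalent to the Sobolev norm. The kernel $p$ is smooth and positive on $\overline\Omega\times\overline\Omega$, and each of its $C^m$ norms is bounded over $\F$.

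(F2) \emph{Robin operators.} By a Robin operator we mean $B=\nabla\cdot(e\nabla)+\beta\cdot\nabla+c$ with boundary condition $\mathbf n\cdot e\nabla u=\gamma u$. The coefficients are smooth and real, and $e$ is symmetric and positive definite. For fixed $t>0$, the operator $\exp(tB)$ extends locally to a holomorphic function of $(e,\beta,c,\gamma)$ in the supremum norm \citep[Sections VII.4 and IX.2]{kato1980}. Also, $B$ generates a cosine family $W_s$ \citep[Section 3.14]{arendt2011}. That is, $W_s$ is bounded on $L^2$, and for $g\in\dom(B)$ the function $W_sg$ is the unique solution of $u''=Bu$, $u(0)=g$, $u'(0)=0$. This wave equation has finite speed of propagation.

(F3) \emph{Observation at one time.} For each nonempty open $O'\subset\Omega$ there is $\delta\in(0,1)$, not depending on $t$, such that
\[
\|P_tf\|\le C_t\|P_tf\|_{O'}^{\delta}\|f\|^{1-\delta},\qquad f\in L^2,\quad 0<t\le1 .
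\]
In the reflecting case this is Theorem 1.1 of \citet{duan2022}, which extends \citet{buffe2021}. The periodic case follows from it. The product of the torus and $[0,1]$ is diffeomorphic to a smooth compact domain in $\mathbb R^{d+1}$. Apply the theorem there to $L+\partial_{d+1}^2$ and to functions that do not depend on the last coordinate.

(F4) \emph{Division with bounds} \citep[Chapter II, Sections B and D]{gunning1965}. The ring of holomorphic germs at $0\in\mathbb C^m$ is Noetherian. Given germs $F_1,\dots,F_l$ and a neighborhood $U$ of $0$, there are a neighborhood $U'$ and a constant $C$ with the following property. Every bounded holomorphic $F$ on $U$ whose germ lies in the ideal $(F_1,\dots,F_l)$ equals $\sum_jH_jF_j$ on $U'$, with $\sup_{U'}|H_j|\le C\sup_U|F|$.

\subsection{Four lemmas}
Part (a) of the first lemma is a logarithmic convexity bound of the kind studied by \citet{agmon1963}. We need its constant near both ends of the time interval.

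\begin{lemma}\label{lem:basic}
(a) For $0<\eta\le1$ and $0\le\omega\le1$,
\[
\|P_{\eta+\omega}f\|\le Ce^{C\omega(1-\omega)/\eta}\|Pf\|^\omega\|f\|^{1-\omega}.
\]
The same holds for $T$. In particular, $P$ and $T$ are injective.

(b) For every nonempty open $O'$ and $0<\theta<1$, we have $\|Pf\|\le C\|Pf\|_{O'}^\theta\|f\|^{1-\theta}$.

(c) The space $\R$ is dense in $\dom(A^m)$ for every $m\ge0$.
\end{lemma}
\begin{proof}
(a) For $|\phi|$ less than a right angle and $u\in\dom(L)$,
\[
\operatorname{Re}\langle e^{i\phi}Lu,u\rangle\le-c\cos\phi\,\|\nabla u\|^2+C\|\nabla u\|\|u\|+C\|u\|^2\le C_0\|u\|^2/\cos\phi .
\]
So $P_z$ is holomorphic for $\operatorname{Re}z>0$, with $\|P_z\|\le\exp(C_0|z|^2/\operatorname{Re}z)$. By taking adjoints, the same is true of $T_z$. The function $F(z)=e^{C_0(z-\omega)^2/\eta}P_{\eta+z}f$ is therefore bounded on the strip $0\le\operatorname{Re}z\le1$. On the left edge its norm is at most $Ce^{C_0\omega^2/\eta}\|f\|$. On the right edge it is at most $Ce^{C_0(1-\omega)^2/\eta}\|Pf\|$. The three-lines theorem at $z=\omega$ gives the bound. If $Pf=0$, then $P_tf=0$ for all small $t>0$, so $f=0$.

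(b) Let $\|f\|=1$ and $0<\eta<1/2$. Apply (F3) at time $\eta$ to $P_{1-\eta}f$, and then (a) with $\omega=1-2\eta$. This gives
\[
\|Pf\|\le C\|Pf\|_{O'}^\delta\|Pf\|^{(1-2\eta)(1-\delta)} .
\]
The claim follows with exponent $\delta/\{\delta+2\eta(1-\delta)\}$, which tends to one as $\eta\downarrow0$. Smaller exponents follow because $P$ is bounded.

(c) Take a real $\mu$ in the resolvent set. Every continuous functional on $\dom(A^m)$ has the form $u\mapsto\langle(\mu-A)^mu,f\rangle$ with $f\in L^2$. If it vanishes on $\R$, then $(\mu-L)^mPf=P_{1/2}(\mu-L)^mP_{1/2}f$ vanishes on $O$. By (F3) it vanishes everywhere. Hence $Pf=0$ and $f=0$.
\end{proof}

For a bounded family $g=(g_\lambda)_{\lambda\ge1}$ in $L^2$, define its decay index
\[
\kappa(g)=\liminf_{R\to\infty}\Big\{-\frac1R\log\limsup_{\lambda\to\infty}\|P_{R/\lambda}g_\lambda\|\Big\}\in[0,\infty].
\]
A \emph{wave packet} is a family $g_\lambda=\chi e^{i\sqrt\lambda\varphi}$, with $0\ne\chi\in C_c^\infty(\Omega)$ and $\varphi$ smooth and real near the support of $\chi$. Put $q(x)=a(x,\nabla\varphi(x))$. Direct differentiation gives $(\partial_R-\lambda^{-1}L)(e^{-Rq}g_\lambda)=O(\lambda^{-1/2})$ in $L^2$ for bounded $R$. By Duhamel's formula, $\|P_{R/\lambda}g_\lambda\|\to\|e^{-Rq}\chi\|$. Hence
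\begin{equation}\label{eq:packet}
\kappa(g)=\min_{x\in\operatorname{supp}\chi}a(x,\nabla\varphi(x)).
\end{equation}

\begin{lemma}\label{lem:freq}
Let $U$ be a bounded operator on $L^2$. Suppose that $\|PUf\|_{O'}\le C\|Pf\|$ for some nonempty open $O'$ and all $f$. Then $\kappa(Ug)\ge\kappa(g)$ for every bounded family $g$.
\end{lemma}
\begin{proof}
We may assume $\|g_\lambda\|\le1$ and $\kappa(g)>0$. Fix $\beta,\epsilon>0$ with $(1+\epsilon)\beta<\kappa(g)$. Put
\[
f_\lambda=(I+e^{2\beta\lambda}TP)^{-1}g_\lambda,\qquad h_\lambda=e^{2\beta\lambda}Pf_\lambda .
\]
Then $g_\lambda-f_\lambda=Th_\lambda$, and
\[
I_\lambda:=\|g_\lambda-f_\lambda\|^2+e^{2\beta\lambda}\|Pf_\lambda\|^2=\langle g_\lambda,Th_\lambda\rangle\le I_\lambda^{1/2}.
\]
So $I_\lambda\le1$. It follows that $\|Th_\lambda\|\le1$, $\|h_\lambda\|\le e^{\beta\lambda}$, and $\|Pf_\lambda\|\le e^{-\beta\lambda}$.

Fix $R$ and put $t=R/\lambda$, with $\lambda$ large. Apply Lemma~\ref{lem:basic}(a) with $\eta=\epsilon t$ and $\omega=1-(1+\epsilon)t$. It gives $\|T_{1-t}h_\lambda\|\le C_\epsilon e^{(1+\epsilon)\beta R}$, where $C_\epsilon$ does not depend on $R$ or $\lambda$. Since $I_\lambda=\langle P_tg_\lambda,T_{1-t}h_\lambda\rangle$,
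\[
\limsup_\lambda I_\lambda\le C_\epsilon e^{(1+\epsilon)\beta R}\limsup_\lambda\|P_{R/\lambda}g_\lambda\| .
\]
The right side tends to zero as $R\to\infty$. Hence $\|g_\lambda-f_\lambda\|\to0$.

Now fix $0<\theta<1$. The hypothesis and Lemma~\ref{lem:basic}(b) give $\|PUf_\lambda\|\le Ce^{-\theta\beta\lambda}$. Lemma~\ref{lem:basic}(a) with $\omega=\theta t$ and $\eta=(1-\theta)t$ then gives
\[
\limsup_\lambda\|P_{R/\lambda}Ug_\lambda\|=\limsup_\lambda\|P_{R/\lambda}Uf_\lambda\|\le C_\theta e^{-\theta^2\beta R}.
\]
So $\kappa(Ug)\ge\theta^2\beta$. Let $\theta\uparrow1$ and $\beta\uparrow\kappa(g)$.
\end{proof}

The next lemma reads the coefficients of an operator from its action on finitely many functions. The device is familiar from inverse problems with interior data \citep{bal2013}. The boundary needs extra care. Let $\rho\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal, near $\partial\Omega$, to the distance to $\partial\Omega$ in the metric $a^{-1}$. On the torus put $\rho=1$.

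\begin{lemma}\label{lem:frame}
There are $g_1,\dots,g_\ell\in C_c^\infty(O)$ and $h_{\alpha j}\in C^\infty(\overline\Omega)$ such that every $D=\sum c_\alpha\partial^\alpha\in\X$ satisfies
\begin{equation}\label{eq:frame}
\rho^{d+2}c_\alpha=\sum_{j\le\ell}h_{\alpha j}\,DTg_j .
\end{equation}
Consequently, with $[D,T]=DT-TD$, for every $m$,
\begin{equation}\label{eq:apriori}
|D|_m\le C_m\sum_{j\le\ell}\|[D,T]g_j\|_{C^{m+d+2}}+C_m|D|_0 .
\end{equation}
\end{lemma}
\begin{proof}
The $2$-jet of $u$ is the vector $(\partial^\alpha u)_{|\alpha|\le2}$, of length $r=(d+1)(d+2)/2$. We show that near each point of $\overline\Omega$ there are $u_1,\dots,u_r\in\R$ whose $2$-jets have determinant $\rho^{d+2}$ times a smooth nonvanishing function. Cramer's rule and a partition of unity then give~\eqref{eq:frame}.

At an interior point, the $2$-jet is a continuous map from $\dom(A^m)$ onto $\mathbb R^r$ for large $m$. By Lemma~\ref{lem:basic}(c), it also maps $\R$ onto $\mathbb R^r$.

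Near a boundary point, use normal coordinates $(z,\rho)$ for the metric $a^{-1}$. The principal part of $A$ is $\partial_\rho^2$ plus tangential derivatives. Write $u=e^{\rho\gamma_0(z)}w$, with $\gamma_0$ chosen so that the boundary condition becomes $w_\rho=0$. The conditions defining $\dom(A^m)$ express each odd normal derivative of $w$ at $\rho=0$ through lower normal derivatives and their tangential derivatives. The even normal derivatives are free. The first two conditions are
\begin{equation}\label{eq:compat}
w_\rho=0,\qquad w_{\rho\rho\rho}=\Lambda w\qquad\text{at }\rho=0,
\end{equation}
where $\Lambda$ is a fixed operator of order at most two. For smooth $w$ satisfying~\eqref{eq:compat}, Taylor's formula shows that
\[
\mathcal Jw=\Big(w,\ \partial_zw,\ \partial_z^2w,\ \frac{w_\rho}{\rho},\ \frac{\partial_zw_\rho}{\rho},\ \frac{\rho w_{\rho\rho}-w_\rho-\frac12\rho^2\Lambda w}{\rho^3}\Big)
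\]
is smooth up to the boundary. Its value there is
\[
\big(w,\ \partial_zw,\ \partial_z^2w,\ w_{\rho\rho},\ \partial_zw_{\rho\rho},\ \tfrac13\partial_\rho^4w-\tfrac12\partial_\rho\Lambda w\big).
\]
The boundary values of $w$, $w_{\rho\rho}$, and $\partial_\rho^4w$ are free. So this vector takes every value in $\mathbb R^r$ at the given point. By density, there are $u_1,\dots,u_r\in\R$ for which the vectors $\mathcal Jw_i$ are independent there. The map from the $2$-jet of $w$ to $\mathcal Jw$ is triangular, with determinant $\rho^{-d-2}$ times a smooth function that equals one at $\rho=0$. This proves the claim about determinants.

For~\eqref{eq:apriori}, Taylor's formula gives $\|c\|_{C^m}\le C_m\|\rho^{d+2}c\|_{C^{m+d+2}}$. Write $DTg_j=[D,T]g_j+TDg_j$. Every $C^m$ norm of $TDg_j$ is bounded by a constant times $|D|_0$.
\end{proof}

Define the local commutant
\[
\N=\{N\in\X: NTg=TNg\text{ for all }g\in C_c^\infty(O)\}.
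\]
It contains $I$ and $A$. Write $\ad_AN=AN-NA$ for the commutator of differential operators.

\begin{lemma}\label{lem:comm}
(a) The space $\N$ has finite dimension. For small $N\in\N$, the operator $A+N$ on $\dom(A)$ is a Robin operator, and its coefficients $(e,\beta,c,\gamma)$ are affine in $N$.

(b) The map $\ad_A$ sends $\N$ into $\N$.

(c) The map $\exp(\ad_A)$ is the identity on $\N$, and $NTu=TNu$ for all $N\in\N$ and $u\in\dom(A)$.
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:apriori}, $|N|_1\le C|N|_0$ on $\N$. The unit ball of $\N$ is therefore totally bounded, and the dimension is finite. Each $N\in\N$ maps $\R$ into $\R$. By Lemma~\ref{lem:basic}(c) and (F1), it maps $\dom(A^2)$ continuously into $\dom(A)$.

Let $\nu$ be the symmetric matrix of second-order coefficients of $N$. In the boundary coordinates above, take $w=\rho^2\phi(z)+\rho^3\phi_1(z)$ near $\rho=0$, with $\phi$ compactly supported. Conditions~\eqref{eq:compat} hold when $\phi_1$ is a suitable fixed smooth multiple of $\phi$. Then $u\in\dom(A^2)$, so $Nu$ satisfies the boundary condition. At a point where $\phi=0$, this condition reads $4\sum_i\nu^{\rho z_i}\partial_{z_i}\phi=0$. Hence the mixed coefficients $\nu^{\rho z_i}$ vanish on the boundary. Equivalently, $\nu\mathbf n=\vartheta\,a\mathbf n$ there, for a smooth function $\vartheta$ that is linear in $N$. The boundary condition of $A$ can thus be written as $\mathbf n\cdot(a+\nu)\nabla u=(1+\vartheta)(b\cdot\mathbf n)u$ when $N$ is small. This proves (a).

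(b) By scaling, we may assume that $B=A+N$ is a Robin operator. Let $e=a+\nu$, and let $W_s$ be the cosine family of $B$. Fix a ball $O'$ with closure in $O$. For small $|s|$, finite speed of propagation gives $W_sg\in C_c^\infty(O)$ whenever $g\in C_c^\infty(O')$. Since $B\in\N$, the function $u(s)=TW_sg$ solves $u''=Bu$ with $u(0)=Tg$ and $u'(0)=0$. It takes values in $\dom(A)=\dom(B)$. By uniqueness, $TW_sg=W_sTg$. Therefore $\langle PW_s^*f,g\rangle=\langle Pf,W_sg\rangle$ for all $f\in L^2$, and
\[
\|PW_s^*f\|_{O'}\le C\|Pf\| .
\]
By Lemma~\ref{lem:freq}, $W_s^*$ cannot lower the decay index of any family, wherever that family is located.

Fix $x_0\in\Omega$ and $\xi\ne0$. Let $g_\lambda=\chi e^{i\sqrt\lambda\,\xi\cdot x}$, with $\chi$ supported near $x_0$ and $\chi(x_0)\neq0$. We compute $W_s^*g_\lambda$ by geometric optics. Let $\Psi_s$ be the Hamiltonian flow of $e(x,\xi)^{1/2}$. For small $|s|$, solve
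\[
\partial_s\varphi_s+e(x,\nabla\varphi_s)^{1/2}=0,\qquad\varphi_0(x)=\xi\cdot x,
\]
near $x_0$. The graph of $\nabla\varphi_s$ is the image of the graph of $\nabla\varphi_0$ under $\Psi_s$. Solve the first two transport equations for $\partial_s^2-B^*$ along the rays, with initial values $\chi$ and $0$. This gives
\[
\omega_s=(\chi_s+\lambda^{-1/2}\tilde\chi_s)e^{i\sqrt\lambda\varphi_s},\qquad\|(\partial_s^2-B^*)\omega_s\|=O(\lambda^{-1/2}).
\]
The support of $\chi_s$ is the image of the support of $\chi$ along the rays, and it stays inside $\Omega$. The even part of $\omega_s$ has initial value $g_\lambda$ and initial velocity zero. By Duhamel's formula,
\[
W_s^*g_\lambda=\tfrac12\big(\chi_se^{i\sqrt\lambda\varphi_s}+\chi_{-s}e^{i\sqrt\lambda\varphi_{-s}}\big)+o(1)\quad\text{in }L^2 .
\]
Fix a small $s\ne0$. If the support of $\chi$ is small enough, the two terms have disjoint supports, and their sum is a wave packet. Apply~\eqref{eq:packet} to both sides of $\kappa(W_s^*g)\ge\kappa(g)$, and shrink the support of $\chi$ to $x_0$. We obtain
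\[
a\big(\Psi_{\pm s}(x_0,\xi)\big)\ge a(x_0,\xi).
\]
So $s\mapsto a(\Psi_s(x_0,\xi))$ has a local minimum at zero, and its derivative vanishes there. Thus the Poisson bracket of $a(x,\xi)$ with $e(x,\xi)$, and hence with $\nu(x,\xi)$, is zero. Up to sign, this bracket is the third-order symbol of $\ad_AN$. So $\ad_AN\in\X$. Both $A$ and $N$ preserve $C_c^\infty(O)$ and commute with $T$ on it. Hence $\ad_AN\in\N$.

(c) Put $N_t=\exp(t\ad_A)N\in\N$. For $u\in\dom(A^2)$ we have $N_tT_tu\in\dom(A)$, and
\[
\frac{d}{dt}T_{1-t}N_tT_tu=T_{1-t}(-AN_t+\ad_AN_t+N_tA)T_tu=0 .
\]
Hence $TNu=N_1Tu$. Taking $u\in C_c^\infty(O)$ shows that $N_1=N$ on $\R$. By~\eqref{eq:frame}, $N_1=N$. The identity $TNu=NTu$ extends to $\dom(A)$ by density.
\end{proof}

\subsection{Proposition~\ref{prop:id} and Corollary~\ref{cor:effects}}\label{app:id}
The hypothesis says that $\tilde Tg=Tg$ for $g\in C_c^\infty(O)$. For such $g$,
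\[
\tilde ATg=\tilde A\tilde Tg=\tilde T\tilde Ag=T\tilde Ag,
\]
so $\tilde A\in\N$. The two generators have the same space $\R$. By Lemma~\ref{lem:basic}(c), $\dom(\tilde A)$ and $\dom(A)$ both equal its closure in $H^2$. By Lemma~\ref{lem:comm}(c), $T$ commutes with $\tilde A$ on this domain, and therefore with $\tilde T$. It follows that
\[
(\tilde T-T)Tg=T(\tilde T-T)g=0,\qquad g\in C_c^\infty(O).
\]
Since $\R$ is dense in $L^2$, $\tilde T=T$.

For the corollary, a patient with $X_0\in O$ has $X_1=X_1^0$. The data therefore determine $p$ on $O\times\Omega$, and hence everywhere. This identifies $v$ and $\tau=EY-Ev(X_0)$. The event $\{\sigma=j\}$ depends only on $X_0^0,\dots,X_j^0$. By the Markov property, $E\{Y(0)\mid\sigma=j,X_j=x\}=y(\dagger)+P^{J-j}\{y-y(\dagger)\}(x)$.

\subsection{Proposition~\ref{prop:stable}}\label{app:stable}
Put $\Delta=\|\tilde p-p\|_{L^2(O\times\Omega)}$, so that $\|(\tilde T-T)1_O\|\le\Delta$. Write $x\preceq\Delta$ if $x\le C_\theta\Delta^\theta$ for every $\theta\in(0,1)$. We use the following consequence of Sobolev interpolation. If a family of functions is bounded in every $C^m$ and its $L^2$ norm is $\preceq\Delta$, then each of its $C^m$ norms is $\preceq\Delta$.

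It suffices to prove $\|\tilde T-T\|\preceq\Delta$. Indeed, interpolation in $z$ then gives $\|(\tilde T-T)g\|_\infty\preceq\Delta$ uniformly over $\|g\|\le1$. This means $\sup_z\|\tilde p(\cdot,z)-p(\cdot,z)\|\preceq\Delta$, and interpolation in $x$ gives the proposition.

Suppose that $\|\tilde T-T\|/\Delta^\theta\to\infty$ along a sequence in $\F$, for some $\theta$. Then $\Delta\to0$. By compactness we may assume that the sequence converges. By Proposition~\ref{prop:id}, its limit has kernel $p$. Replacing $L$ by this limit, we may assume that $D=\tilde A-A$ tends to zero in $C^\infty$. We show that $\|\tilde T-T\|\preceq\Delta$ whenever $D$ is sufficiently small, which is a contradiction.

\emph{Step 1: $D$ almost commutes with $T$.} For fixed $g\in C_c^\infty(O)$,
\[
[D,T]g=\tilde A(T-\tilde T)g+(\tilde T-T)\tilde Ag .
\]
Both $g$ and $\tilde Ag$ are supported in $O$. By interpolation, $\|[D,T]g\|_{C^m}\preceq\Delta$ for every $m$.

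\emph{Step 2: $D$ is close to $\N$.} Extend $g_1,\dots,g_\ell$ to a sequence that is dense in $C_c^\infty(O)$ for the $H^2$ norm. We claim that there is $m$ such that
\[
\min_{N\in\N}|D'-N|_0\le m\sum_{j\le m}\|[D',T]g_j\|_{C^m}\qquad\text{for all }D'\in\X .
\]
Otherwise there are $D_m\in\X$ with $|D_m|_0=1$, at distance one from $\N$, for which the sum is less than $1/m$. By~\eqref{eq:apriori}, the $D_m$ are bounded in every norm $|\cdot|_l$. A subsequence converges in $C^\infty$. Its limit commutes with $T$ on every $g_j$, so it lies in $\N$. This is impossible.

By Step 1, the claim, and~\eqref{eq:apriori} applied to $D-N$, the nearest point $N\in\N$ satisfies $|D-N|_2\preceq\Delta$. Also $|N|_0\le2|D|_0$, so $N$ is small.

\emph{Step 3: the transition operators are close.} Both $\tilde A$ and $A+N$ are Robin operators, the second by Lemma~\ref{lem:comm}(a). Their interior coefficients differ by $\preceq\Delta$. To compare their boundary coefficients, fix a nonzero $g_0\ge0$ in $C_c^\infty(O)$. The boundary coefficient is $\mathbf n\cdot e\nabla u/u$ for any positive $u$ in the domain. Use $u=\tilde Tg_0$ for $\tilde A$ and $u=Tg_0$ for $A+N$. These functions are bounded away from zero, and they differ by $\preceq\Delta$ in $C^1$. So the boundary coefficients also differ by $\preceq\Delta$. Put $G(N)=e^{A+N}-T$. By (F2),
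\begin{equation}\label{eq:step3}
\|\tilde T-T-G(N)\|\preceq\Delta,\qquad\text{and hence}\qquad\|G(N)1_O\|\preceq\Delta .
\end{equation}

\emph{Step 4: a bound on $\N$.} By (F2) and Lemma~\ref{lem:comm}(a), $G$ extends to a bounded holomorphic function near zero in the complexification of $\N$. Consider the functions $F_{u,f}(N)=\langle G(N)u,f\rangle$ with $u\in\R$ and $f\in L^2$. For real $N$, Lemma~\ref{lem:comm}(c) shows that $G(N)$ commutes with $T$. So for $u=Tg$ with $g\in C_c^\infty(O)$,
\[
|F_{u,f}(N)|=|\langle TG(N)g,f\rangle|\le C_{g,f}\|G(N)1_O\| .
\]
By (F4), finitely many of these functions, $F_1,\dots,F_l$, generate the ideal generated by all of them. Moreover, for real $N$ in a neighborhood of zero that does not depend on $u$ or $f$,
\[
|F_{u,f}(N)|\le C\|u\|\|f\|\sum_{j\le l}|F_j(N)|\le C'\|u\|\|f\|\,\|G(N)1_O\| .
\]
Since $\R$ is dense, $\|G(N)\|\le C'\|G(N)1_O\|$. With~\eqref{eq:step3}, this gives $\|\tilde T-T\|\preceq\Delta$.

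\subsection{Proposition~\ref{prop:rate}}\label{app:rate}
The criterion~\eqref{eq:ls} is continuous on the compact set $\F$, so a measurable minimizer exists. The difference between one patient's contributions at $\tilde p$ and at $p$ has expectation
\[
\int_O\pi(x)\int\{\tilde p(x,z)-p(x,z)\}^2\,dz\,dx\ge c\Delta^2 .
\]
This difference has the form $1_O(X_0)[\phi_1(X_0)+\phi_2(X_0,X_1)1\{X_1\ne\dagger\}]$. By (F1) and interpolation, $(\phi_1,\phi_2)$ has norm at most $C\Delta^\theta$ in the Hilbert space $H^{d+1}(O)\times H^{d+1}(O\times\Omega)$. Point evaluations are uniformly bounded on this space. The centered empirical average is therefore a mean of $n$ independent, centered, bounded elements of its dual. Its dual norm $Z_n$ satisfies $EZ_n^2\le C/n$.

Let $\hat\Delta$ be the value of $\Delta$ at $\hat L$. Since $\hat L$ minimizes the criterion, $c\hat\Delta^2\le CZ_n\hat\Delta^\theta$. Proposition~\ref{prop:stable} then gives
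\[
\|\hat p-p\|_\infty\le CZ_n^{\theta/(2-\theta)} .
\]
Take $\theta$ close to one to get $E\|\hat p-p\|_\infty=O(n^{-1/2+\epsilon})$. A telescoping sum gives $\|\hat v-v\|_\infty\le C\|\hat p-p\|_\infty$. Finally, $\hat\tau$ is within $\|\hat v-v\|_\infty$ of the average of the bounded variables $Y_i-v(X_{i0})$, which have mean $\tau$.

\subsection{Proposition~\ref{prop:clt}}\label{app:clt}
Subtract a constant from the outcomes so that $y(\dagger)=0$. The derivative of $T_t$ in the direction $D\in\X$ acts on smooth functions by
\[
\dot T_t[D]=\int_0^tT_{t-s}DT_s\,ds .
\]
Write $\dot T=\dot T_1$. Differentiating the integrand in $s$ gives
\begin{equation}\label{eq:lin}
[D,T]=\dot T[D]A-A\dot T[D].
\end{equation}

\emph{Step 1: the derivative is injective.} By Lemma~\ref{lem:comm}(c), $\ad_A$ is diagonalizable on the complexification of $\N$, and its eigenvalues satisfy $e^\mu=1$. By taking adjoints, (A2) holds for $A$ as well as $L$. So $\ad_A=0$ on $\N$, and $\dot T[N]=NT$ for $N\in\N$. Now suppose that $D\in\X$ and $\dot T[D]g=0$ for all $g\in C_c^\infty(O)$. By~\eqref{eq:lin}, $D\in\N$. Then $D$ vanishes on $\R$, so $D=0$.

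\emph{Step 2: the coefficients are stable.} We claim that $|\tilde A-A|_2\preceq\Delta$ on $\F$. By compactness, Proposition~\ref{prop:id}, and (A1), $\tilde A\to A$ as $\Delta\to0$. Steps 1--3 of Appendix~\ref{app:stable} give a small $N\in\N$ with $|\tilde A-A-N|_2\preceq\Delta$ and $\|G(N)1_O\|\preceq\Delta$. The map $N\mapsto G(N)1_O$ is smooth on a space of finite dimension. By Step 1, its derivative at zero is injective. So $|N|_2\le C\|G(N)1_O\|$, which proves the claim.

\emph{Step 3: smooth functionals of the coefficients are observable.} Identify $D$ with its coefficient vector $c=(c_\alpha)$. For smooth $g$ and $f$,
\[
\langle\dot T_t[D]g,f\rangle=\langle c,\zeta_t(g,f)\rangle,\qquad\zeta_t(g,f)_\alpha=\int_0^t(\partial^\alpha T_sg)(P_{t-s}f)\,ds .
\]
The vector $\zeta_t(g,f)$ is smooth, because the torus has no boundary. Let $\V$ be the linear span of the vectors $\zeta_1(g,f)$ with $g\in C_c^\infty(O)$ and $f\in C^\infty(\Omega)$. We show that $\V$ contains every smooth vector.

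For $\zeta\in L^2(\Omega)^r$, use the functions of Lemma~\ref{lem:frame} to define
\[
\phi_j=\sum_\alpha h_{\alpha j}\zeta_\alpha,\qquad(\K\zeta)_\alpha=\sum_{j\le\ell}(\partial^\alpha g_j)\,P\phi_j .
\]
The operator $\K$ has a smooth kernel. So it is compact, and both $\K$ and $\K^*$ map $L^2$ vectors to smooth vectors. By~\eqref{eq:frame} with $\rho=1$,
\[
\langle c,(I-\K)\zeta\rangle=\sum_{j\le\ell}\langle[D,T]g_j,\phi_j\rangle .
\]
If $\zeta$ is smooth,~\eqref{eq:lin} therefore gives
\[
(I-\K)\zeta=\sum_{j\le\ell}\{\zeta_1(Ag_j,\phi_j)-\zeta_1(g_j,L\phi_j)\}\in\V .
\]
Suppose that $c\in L^2(\Omega)^r$ is orthogonal to $\V$. Then $c=\K^*c$, so $c$ is smooth, and Step 1 gives $c=0$. Thus $\V$ is dense. The range of $I-\K$ is closed and has finite codimension, so this range and $\V$ together span $L^2(\Omega)^r$. Write a smooth $\zeta$ as $\zeta'+(I-\K)\zeta''$ with $\zeta'\in\V$. Then $\zeta''=\zeta-\zeta'+\K\zeta''$ is smooth. Hence $\zeta\in\V$.

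\emph{Step 4: bounded weights exist.} Apply Step 3 to $\zeta_J(\pi,y)$. There are finitely many $g^{(l)}\in C_c^\infty(O)$ and smooth $f^{(l)}$ such that
\[
\langle\dot T_J[D]\pi,y\rangle=\sum_l\langle\dot T[D]g^{(l)},f^{(l)}\rangle\qquad\text{for all }D\in\X .
\]
Put $w_0(x,z)=\sum_lg^{(l)}(x)f^{(l)}(z)/\pi(x)$ for $x\in O$, and zero otherwise. Then $w_0\in\mathcal H$. With $D=\tilde A-A$, (F2) gives $\tilde T_t-T_t=\dot T_t[D]+O(|D|_2^2)$ for $t=1$ and $t=J$. By Step 2, for every $\theta<1$ and all $\tilde L\in\F$,
\begin{equation}\label{eq:expand}
\Big|\int\pi(x)\Big[\tilde v(x)-v(x)-\int w_0(x,z)\{\tilde p(x,z)-p(x,z)\}\,dz\Big]dx\Big|\le C_\theta\Delta^{2\theta}.
\end{equation}

\emph{Step 5: the limit law.} By Appendix~\ref{app:rate}, $L\in\F_n$ with probability tending to one. We work on this event. Every member of $\F_n$, including $\hat L$, then has $\Delta\le Cn^{-2/5}$. Let $\mathbb P$ denote integration against $\pi$. Applying~\eqref{eq:expand} to $\tilde L$ and to $\hat L$ gives
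\[
\sup_{\tilde L\in\F_n}|\mathbb Pr_{w_0,\tilde L}|\le Cn^{-3/4}.
\]
By interpolation, $\|\tilde p-\hat p\|_{C^{d+1}}\le Cn^{-1/3}$ on $\F_n$. So $\|r_{w,\tilde L}\|_{H^{d+1}}\le C(1+\|w\|_{\mathcal H})n^{-1/3}$. The dual-norm bound of Appendix~\ref{app:rate} gives, uniformly in $w\in\mathcal H$ and $\tilde L\in\F_n$,
\[
|(\mathbb P_1-\mathbb P)r_{w,\tilde L}|\le(1+\|w\|_{\mathcal H})\,O_P(n^{-5/6}).
\]
Hence $Q(w_0)=\|w_0\|_{\mathcal H}+o_P(1)$. The function $Q$ is continuous, so $\hat w$ can be chosen measurably from a countable dense set. With probability tending to one, $Q(\hat w)\le\|w_0\|_{\mathcal H}+2$. Then $\|\hat w\|_{\mathcal H}$ is bounded by a constant, and $\mathbb Pr_{\hat w,L}=O_P(n^{-2/3})$.

Given the first half of the sample, the $\psi_i$ are independent and identically distributed with mean $\tau+\mathbb Pr_{\hat w,L}$. They are bounded by a constant, because $\mathcal H$ embeds in the continuous functions. For $X_0\notin O$ we have $\psi=Y-\hat v(X_0)$. So their variance is at least $E[\operatorname{Var}(Y\mid X_0)1\{X_0\notin O\}]>0$. The Berry--Esseen theorem and consistency of the sample variance, both applied conditionally, complete the proof.

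\subsection{Sufficient conditions for no aliasing}\label{app:alias}
A reversible generator is self-adjoint for a smooth positive weight. It has real eigenvalues, and its eigenfunctions span a dense subspace of $H^2$. An operator $N$ as in (A2) would send each eigenfunction to zero or to an eigenfunction with a nonreal eigenvalue. So $N=0$. Two reversible generators with the same $P$ both act as the real logarithm of the eigenvalue on each eigenspace of $P$. This gives (A1).

Now let $d\ge2$, and suppose that every quadratic first integral is a constant multiple of $a(x,\xi)$. Let $\ad_AN=\mu N$, with $N$ of order at most two. The third-order symbol of the left side vanishes, so $N=\alpha A+V$ with $\alpha$ constant and $V$ of order at most one. The second-order symbols show that the vector field of $V$ is a homothety of the metric, with factor proportional to $\mu\alpha$. Its Riemannian divergence is then constant and integrates to zero. So $\mu\alpha=0$, and the real and imaginary parts of the field are Killing fields. Their squares are quadratic first integrals of rank at most one, so they vanish. Thus $V$ is a function, and $\ad_AV=\mu V$ forces $V$ to be constant with $\mu V=0$. Hence $\mu N=0$, which proves (A2).

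Since $\ad_A$ is diagonalizable on the complexification of $\N$, the same argument shows that $\N$ is spanned by $I$ and $A$. A generator with the same kernel lies in $\N$, so $\tilde A=\alpha A+\beta$ with $\alpha>0$ and $e^\beta T_\alpha=T$. By injectivity, $T_{|1-\alpha|}$ is a multiple of the identity. Since $T_t$ is compact for $t>0$, we get $\alpha=1$ and $\beta=0$. This proves (A1).

\subsection{Proposition~\ref{prop:jump}}\label{app:jump}
Let a bar denote the average over $\Omega$. The generator is $f\mapsto\gamma\bar f-f$, so
\[
P_tf(x)=e^{-t}\Big\{f(x)+\gamma(x)\,\bar f\,\frac{e^{t\bar\gamma}-1}{\bar\gamma}\Big\}.
\]
Transitions from $x$ depend on $\gamma$ only through $\gamma(x)$ and $\bar\gamma$. By the assumption on $\pi$, there is a smooth $h$ supported in the alert region with $\bar h=0$ and $\int\pi h\ne0$. For small $\epsilon$, the functions $\gamma$ and $\gamma+\epsilon h$ give the same transitions from every state below the threshold. Give the two models the same conditional law of the post-alert data given the record up to the alert. The observed data then have the same law. The untreated probabilities of no event by time $J$ differ by
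\[
\epsilon\,e^{-J}\,\frac{e^{J\bar\gamma}-1}{\bar\gamma}\int\pi h\ne0 .
\]
So the two models have different values of $\tau$.
\end{document}
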